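# The cost of learning and building an arbitrary circuit architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit of $G$ two-qubit gates takes about $G$ samples to learn when its gates may be placed anywhere. A particular placement can be far easier. We ask whether an architecture can be easy to learn and still be hard to build, and show that for unitaries it cannot. Let $\Phi$ be the least cost of fusing the gates into larger gates, where a $k$-qubit gate costs $4^k$. For every architecture, $\Phi$ determines three quantities up to logarithmic factors: the number of independent parameters, the gate complexity, and the sample complexity of learning. The lower bounds hold for Haar-random gates and at any constant fidelity. With coherent queries, learning can be quadratically cheaper than building, and this is the largest possible gap. For output states the gap is also at most quadratic, but random gates can be polynomially easier to learn than worst-case gates. As a special case, we determine the sample complexity of brickwork states and unitaries at every depth.

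## I. Introduction

Tomography of a general quantum system takes exponentially many experiments, while systems produced by small circuits can be identified from much less data. Zhao, Lewis, Kannan, Quek, Huang and Caro [1] made this precise. At constant accuracy, $\tilde\Theta(G)$ copies or queries are necessary and sufficient to learn a state or unitary made of $G$ two-qubit gates. Learning thus costs about as much as building.

That equivalence concerns the hardest placement of the gates: the lower bounds of [1] put all $G$ gates on about $\log G$ qubits. In an experiment the placement is usually known, and it can be highly redundant. The authors of [1] ask whether a known architecture makes learning cheaper, leaving even the brickwork case open. Redundancy also makes a circuit cheaper to build, which suggests a sharper question.

> *Can a circuit architecture be much easier to learn than to build?*

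For a fixed architecture with unknown gates, we compare three tasks:

1. Count the independent parameters of the unitaries it produces.
2. Rebuild such a unitary from as few two-qubit gates as possible, in any arrangement.
3. Learn such a unitary from experiments that each use it once.

These costs could plausibly differ. A family with few parameters might consist of very complex unitaries. A family with many parameters might be so thin in most directions that they are invisible at constant accuracy.

We prove that neither happens. Up to logarithmic factors, the only redundancy in an architecture is a subcircuit that spends more than about $4^k$ gates on $k$ qubits. No locality, periodicity or connectivity is assumed.

The closest earlier results come from the study of complexity growth. Haferkamp et al. [2] introduced the accessible dimension of an architecture. They bounded it above by $9G+3n$ and below by the number of consecutive stages containing a full backwards light cone. Li [3] gave short proofs of linear growth for repeated architectures. Spectral gaps give lower bounds that tolerate error, such as complexity $\Omega(G/n^4)$ for random all-to-all circuits [4], and a constant gap is now known for brickwork circuits [5]. These arguments count rounds of global mixing. To our knowledge, none of the three costs has previously been characterized for general architectures.

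## II. Results

An *architecture* on $n$ qubits is a sequence $A=(e_1,\dots,e_G)$ of pairs of qubits that together touch every qubit. Placing a gate $u_t\in U(4)$ on each pair $e_t$ gives the unitary $U_\theta=u_G\cdots u_1$, where $\theta=(u_1,\dots,u_G)$. The *dimension* $\dim A$ is the maximal rank of the differential of $\theta\mapsto U_\theta$.

**Definition 1 (Fused size).** A *fusion* of $A$ is an ordered partition $C_1,\dots,C_r$ of its gates such that, whenever gates $s<t$ share a qubit, the part containing $s$ does not come after the part containing $t$. If $C_j$ touches $k_j$ qubits, the fusion costs $\sum_j4^{k_j}$. The *fused size* $\Phi=\Phi(A)$ is the least cost of a fusion.

A fusion rewrites $U_\theta$ as a product of $r$ larger gates, a standard step in circuit simulators and compilers. We always have $n\le\Phi\le\min\{16G,4^n\}$. A sequence of $r$ subroutines on $k$ qubits each has $\Phi\le r4^k$, however long the subroutines are.

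| Quantity | Lower bound | Upper bound |
|---|---|---|
| Dimension | $\tilde\Omega(\Phi)$ | $\Phi$ |
| Gate complexity of the unitary | $\tilde\Omega(\Phi)$ | $O(\Phi)$ |
| Samples of the unitary | $\tilde\Omega(\Phi/\epsilon^2)$ | $\tilde O(\Phi/\epsilon^2)$ |
| Coherent queries | $\tilde\Omega(\sqrt\Phi/\epsilon)$ | $\tilde O(\Phi/\epsilon^2)$ |
| Copies of the output state | $\Omega(\sqrt\Phi/\epsilon^2)$ | $\tilde O(\Phi/\epsilon^2)$ |

**Table I. Bounds valid for every architecture.** Tildes hide logarithmic factors. In the last two rows, at constant $\epsilon$, each end is attained by some architecture.

### A. Learning unitaries

Write $\langle V,U\rangle=2^{-n}\operatorname{tr}(V^\dagger U)$ and call $|\langle V,U\rangle|^2$ the *fidelity*. Following [1], error is measured by the root mean squared trace distance over Haar-random inputs, which satisfies
$$d_{\rm avg}(U,V)^2=\frac{2^n}{2^n+1}\left(1-|\langle V,U\rangle|^2\right).$$
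A learner knows $A$ and must output a unitary within distance $\epsilon$ with probability at least $2/3$. Throughout, $0<\epsilon\le1/500$.

To draw a *sample*, the learner prepares a fresh state of the system and a reference, applies $U$ once, and stores the output. It may measure stored outputs jointly and use the outcomes to choose later inputs.

**Theorem 1 (Unitary learning).** *For every architecture, $O(\Phi\log(\Phi/\epsilon)/\epsilon^2)$ samples suffice to learn $U_\theta$, and*
$$\Omega\!\left(\frac{\Phi}{\epsilon^2\log\Phi}\right)$$
*samples are necessary, even if the gates are independent and Haar random. For such gates, any estimate obtained from $N\ge1$ samples has expected fidelity $O(\sqrt{N\log\Phi/\Phi})$.*

The upper bound applies the method of [1] to the fused circuit. The main work is the lower bound.

### B. Building unitaries

**Theorem 2 (Parameters and gates).** *For every architecture,*
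$$\frac{\Phi}{84\log_2\Phi}\le\dim A\le\Phi,$$
*and every $U_\theta$ has an exact circuit of $O(\Phi)$ two-qubit gates.*

*Conversely, fix $\gamma\in(0,1)$ and let $\Phi$ be sufficiently large. With probability at least $1-\gamma$ over Haar-random gates, every $n$-qubit circuit with fidelity at least $\gamma$ to $U_\theta$ has $\Omega_\gamma(\Phi/\log^2\Phi)$ two-qubit gates.*

Theorems 1 and 2 answer our question. If an architecture can be learned from $N$ samples, then all its unitaries can be built exactly from $O(N\log N)$ gates.

Dimension was used in [2, 3] as a lower bound on complexity. Theorem 2 makes it an upper bound too: an architecture with $D$ independent parameters never needs more than $O(D\log D)$ gates. A fusion achieving this can be found in time polynomial in $G$.

### C. Coherent queries

We next allow arbitrary quantum algorithms that query $U$, $U^\dagger$ and their controlled versions.

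**Theorem 3 (Coherent queries).** *For every architecture, learning $U_\theta$ requires*
$$\Omega\!\left(\frac1\epsilon\sqrt{\frac{\Phi}{\log\Phi}}+\frac{\Phi}{n\log\Phi}\right)$$
*queries, even for Haar-random gates. A single layer of disjoint gates can be learned with $O(\sqrt\Phi\log\Phi/\epsilon)$ queries.*

The largest gap between building and coherent learning is therefore quadratic, up to logarithms.

### D. Learning states

Here the learner receives copies of $U_\theta|0^n\rangle$ and outputs a pure state within trace distance $\epsilon$.

**Theorem 4 (State learning).** *For every architecture, $O(\Phi\log(\Phi/\epsilon)/\epsilon^2)$ copies suffice, and $\Omega(\sqrt\Phi/\epsilon^2)$ are necessary in the worst case.*

*There is a family of architectures with $\Phi\to\infty$ whose states require $\Omega(\Phi/\epsilon^2)$ copies in the worst case, although for Haar-random gates and fixed $\epsilon$ they can be learned from $O(\Phi^{3/4})$ copies.*

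Thus states learnable from $N$ copies in the worst case can be prepared with $O(N^2)$ gates. The agreement between random and worst-case gates in Theorem 1 fails for states.

### E. Brickwork circuits

Call an architecture *periodic* if it runs cyclically through a list containing each edge of a connected simple graph on the qubits once. This includes brickwork circuits in any spatial dimension, staircase circuits and round-robin all-to-all circuits.

**Theorem 5 (Periodic architectures).** *For a periodic architecture, learning the state requires $\Omega(\min\{G,2^n\}/\epsilon^2)$ copies. Learning the unitary requires $\Omega(\min\{G,4^n\}/\epsilon^2)$ samples, even for Haar-random gates. Both bounds are tight up to a logarithmic factor.*

*For one-dimensional brickwork with $G\ge n^2$ and constant $\epsilon$, the coherent query complexity is $\tilde\Theta(\min\{G,4^n\})$.*

This settles the sample complexity of brickwork circuits, left open in [1]. For unitaries it also proves the sample-complexity version of the Brown–Susskind conjecture proposed there: the cost of learning a random circuit grows linearly with its size until it saturates.

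## III. Discussion

The equivalence between learning and building a unitary holds separately for each architecture, and the common cost can be read from the circuit diagram. Consequently, for random gates, no compiler improves on fusion and resynthesis by more than logarithmic factors, even at small constant fidelity.

Three questions remain. First, we do not characterize the cost of learning the *states* of every architecture. A natural candidate replaces $4^k$ by $2^k$ times the largest possible Schmidt rank between a fused gate's qubits and the rest. We have not proved the corresponding lower bound.

Second, the coherent query complexity ranges from about $\sqrt\Phi$ to about $\Phi$, so it depends on some further feature of the architecture.

Third, we do not know whether $\dim A=\Theta(\Phi)$. Our proof loses a logarithm only when subcircuits are nearly saturated at many different widths.

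Our learners use few samples but are not computationally efficient. Cryptographic obstacles to efficiency are given in [1].

## IV. Methods

### A. Sparse sets of gates

A *block* is a set of qubits that is isolated from the others during an interval of time. We find $\Phi/16$ marked gates such that no block on $k$ qubits contains more than $4^k$ of them. This is a discrete analogue of Frostman's lemma, proved by a Vitali-type selection of blocks [6].

### B. Nearly orthogonal perturbations

As in [2], inserting a Pauli operator after a marked gate gives a tangent direction. For random gates, overlaps between these directions are governed by the Pauli Markov chain [7]. We analyze it through a random set of qubits, a form of the biased walk in [8].

The set takes each size $k$ only $O(1)$ times in expectation. Between changes it traces out a block, and each marked gate in that block contributes $O(4^{-k})$. Sparsity therefore bounds the contribution of each size by a constant.

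### C. Sample complexity lower bounds

We rotate every marked gate by a small angle with a random sign. Near-orthogonality forces a good estimate to contain $\tilde\Omega(\Phi)$ bits about the signs, by the change-of-measure argument of [9, 10]. A logarithmic Sobolev inequality limits the information per sample, in the spirit of [11]. Rotated Haar-random gates are still Haar random, so the bound applies to random circuits.

## Appendix A: Preliminaries

Information is measured in nats. We use the following known facts.

**Fact 1 (Nets [1, Lemma 9]).** For $0<\alpha\le1$, $U(d)$ has an operator-norm $\alpha$-net of size at most $(6/\alpha)^{2d^2}$.

**Fact 2 (Hypothesis selection [1, Proposition 1]).** Suppose one of $M$ known pure states is within trace distance $\alpha$ of an unknown pure state. Then $O(\log(M/\beta)/\epsilon^2)$ copies suffice to select one within $3\alpha+\epsilon$, with probability at least $1-\beta$.

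**Fact 3 (Synthesis [12, 13]).** Without ancillas, every $k$-qubit unitary has an exact circuit of $O(4^k)$ two-qubit gates, and a NOT with $k$ controls has one of $O(k^2)$ gates.

**Fact 4 (Twirling [7]).** For Haar-random $u\in U(4)$ and a two-qubit Pauli operator $P\ne I$,
$$\mathbb E\,(u^\dagger Pu)^{\otimes2}=\frac1{15}\sum_{P'\ne I}P'\otimes P'.$$

**Fact 5 (Logarithmic Sobolev inequality [14]).** Let $\sigma$ be uniform on $\{\pm1\}^m$, and let $\sigma^t$ be $\sigma$ with sign $t$ flipped. For real $f$,
$$\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\le\frac12\sum_t\mathbb E\,(f(\sigma)-f(\sigma^t))^2 .$$

Unitaries are unit vectors for the inner product $\langle\cdot,\cdot\rangle$. Suppose two unitaries are within $\epsilon$ in $d_{\rm avg}$, or two pure states are within $\epsilon$ in trace distance. Then the corresponding unit vectors satisfy
$$\min_{|\omega|=1}\|\omega v-\psi\|=\sqrt{2-2|\langle v,\psi\rangle|}\le2\epsilon. \tag{A1}$$

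## Appendix B: Fusions and sparse sets

A gate $t$ *crosses* a set $S$ of qubits if $|e_t\cap S|=1$. A *block* is a pair $B=(S,I)$, where $S\neq\emptyset$ and $I$ is an interval of gates none of which crosses $S$. Its gates are the $t\in I$ with $e_t\subseteq S$. Its *width* is $|S|$ and its *cost* is $4^{|S|}$. It is *connected* if $|S|\ge2$ and its gates form a connected graph on $S$. The gates of any block split into connected blocks on disjoint sets of qubits.

We need three observations.

**(B1)** If $(S,I)$ is connected, $(S',I')$ is a block, $I\subseteq I'$ and $S\cap S'\ne\emptyset$, then $S\subseteq S'$. Otherwise a gate of $(S,I)$ would cross $S'$.

**(B2)** Suppose the intervals of a family of blocks all have the same first element, or all have the same last element. Then the gates of the family are covered by connected blocks on pairwise disjoint qubit sets, each contained in a member of the family. Indeed, split the members into connected blocks. Any two that share a qubit are nested by (B1), so it suffices to keep the maximal ones.

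**(B3)** Connected blocks on disjoint subsets of a $k$-element set have total cost at most $4^k$. If all the subsets are proper, the total is at most $4^{k-1}$. This follows from $4^a+4^b\le4^{a+b-1}$ for $a,b\ge2$.

**Lemma 1 (Covers give fusions).** *If a family of blocks covers all gates, its total cost is at least $\Phi$.*

*Proof.* Split the blocks into connected ones, and remove duplicates and blocks contained in others. By (B3) the cost does not increase. Order the remaining blocks by the start of their intervals, breaking ties arbitrarily. Assign each gate to the last block that contains it.

We check that this is a fusion. Let gates $s<t$ share a qubit $i$. Suppose $s$ is assigned to $B=(S,I)$ and $t$ to an earlier block $B'=(S',I')$. Then $\min I'\le\min I$.

The assignment rule shows that $t$ is not a gate of $B$. Since $i\in S\cap e_t$, this forces $t\notin I$, so $\max I<t\le\max I'$. Hence $I\subseteq I'$. As $i\in S\cap S'$, (B1) shows that $B$ is contained in $B'$, a contradiction.

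Each part touches only qubits of its block, so the fusion costs no more than the cover. ∎

Call a set $F$ of gates *sparse* if every block of width $k$ contains at most $4^k$ of its elements.

**Lemma 2 (Large sparse sets).** *Every inclusion-maximal sparse set $F$ satisfies $|F|\ge\Phi/16$.*

*Proof.* Call a block *tight* if it contains exactly as many elements of $F$ as its cost. By maximality, every gate outside $F$ lies in a tight block. By sparsity and (B3), tight blocks are connected.

Process the tight blocks in order of non-increasing width. Discard $(S',I')$ if some already selected block $(S,I)$ has $S'\subseteq S$ and $I\cap I'\ne\emptyset$. Otherwise select it.

*Covering the tight blocks.* Fix a selected $B=(S,I)$ and consider the blocks discarded because of it. Their gates within $I$ belong to $B$. Their gates after $I$ lie in blocks on subsets of $S$ whose intervals all start at $\max I+1$. By (B2) and (B3), these can be covered at cost $4^{|S|}$. The same holds before $I$. So all gates of tight blocks can be covered at cost
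$$3\sum_{(S,I)\text{ selected}}4^{|S|}.$$

*Bounding the overlaps.* Let $B'=(S',I')$ be selected, with width $k$. Let $B=(S,I)$ be an earlier selected block sharing a gate with it. Since $B'$ was not discarded, $S'\not\subseteq S$.

If $I\subseteq I'$, then (B1) and $|S|\ge k$ would give $S=S'$, which is impossible. Hence $I\cap I'$ contains an endpoint of $I'$. The common gates are those of the block $(S\cap S',I\cap I')$, whose qubit set is a proper subset of $S'$.

Apply (B2), (B3) and sparsity to the intersections containing the first endpoint of $I'$. Together they contain at most $4^{k-1}$ elements of $F$. The same holds for the last endpoint. Thus at least half of the $4^k$ elements of $F$ in $B'$ lie in no earlier selected block.

*Conclusion.* Let $F_1$ be the set of elements of $F$ in selected blocks. The selected blocks have total cost at most $2|F_1|$. Cover each element of $F\setminus F_1$ by its own block, of cost 16. All gates are now covered, and Lemma 1 gives
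$$\Phi\le6|F_1|+16|F\setminus F_1|\le16|F|.\qquad∎$$

This construction takes polynomial time, because only connected blocks need to be inspected and there are at most $nG^2$ of them.

## Appendix C: Overlaps between perturbations

Fix a set $F$ of $m\ge1$ gates. For each $t\in F$, choose a qubit $i_t\in e_t$ and let $X_t$ be the Pauli $X$ on it. We use two random choices of $\theta$, indexed by $q$.

- **Unitary setting ($q=4$).** The gates are independent and Haar random. For $J\subseteq F$, let $T_J$ be the circuit with $X_t$ inserted just after $u_t$ for each $t\in J$.
- **State setting ($q=2$).** The gates are independent and uniform among the six two-qubit CNOT circuits, which form the group $GL_2(\mathbb F_2)$. Here $T_J$ is the same modified circuit applied to $|0^n\rangle$.

In both settings the $T_J$ are unit vectors, and $T_t:=T_{\{t\}}$ is orthogonal to $T_\emptyset$. Let $\Gamma_{st}=\langle T_s,T_t\rangle$ for $s,t\in F$. Let $M_k$ be the largest number of elements of $F$ in a block of width $k$, and set
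$$\Lambda_q=1+\sum_{k=1}^nq^{-k}M_k,\qquad R_q(F)=\frac{m}{9\Lambda_q}.$$

**Lemma 3 (Near-orthogonality).** *In both settings, $\Gamma$ is real and $\mathbb E\operatorname{tr}\Gamma^2\le m^2/R_q(F)$.*

*Proof.* For $s<t$, put $W=u_t\cdots u_{s+1}$. In the unitary setting,
$$\Gamma_{st}=2^{-n}\operatorname{tr}(X_sW^\dagger X_tW).$$
In the state setting all gates fix $|0^n\rangle$, so
$$\Gamma_{st}=\langle0^n|X_sW^\dagger X_tW|0^n\rangle\in\{0,1\}.$$
Both expressions are real.

*A Markov chain.* Label Pauli strings, or $X$-type strings when $q=2$, by elements of $\{0,\dots,q-1\}^n$, with $0$ for the identity. For a pair $e$, define a Markov kernel $K_e$ as follows. If the label vanishes on $e$, it is unchanged. Otherwise its restriction to $e$ is replaced by a uniform nonzero pair.

Start at the label of $X_t$ and apply $K_{e_t},K_{e_{t-1}},\dots,K_{e_{s+1}}$. Then $\mathbb E\,\Gamma_{st}^2$ is the probability of ending at the label of $X_s$. For $q=4$ this follows by iterating Fact 4. For $q=2$ it follows from transitivity of $GL_2(\mathbb F_2)$ on nonzero vectors.

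*A random set.* Let $\nu_S$ be the uniform distribution on labels supported in $S$, including the zero label. If $e$ does not cross $S$, then $\nu_SK_e=\nu_S$. If $e=\{i,j\}$ with $i\in S$ and $j\notin S$, then
$$\nu_SK_e=\frac q{q+1}\,\nu_{S\cup\{j\}}+\frac1{q+1}\,\nu_{S\setminus\{i\}}. \tag{C1}$$
Indeed, on both sides the restriction to $e$ is zero with probability $1/q$ and is otherwise uniform among nonzero pairs, independently of the other coordinates.

Fix $t$ and set $S_{t-1}=e_t$. If gate $s$ does not cross $S_s$, put $S_{s-1}=S_s$. Otherwise add or remove a qubit with the probabilities in (C1). After the first kernel $K_{e_t}$, the law of the label is pointwise at most $\frac{q^2}{q^2-1}\nu_{e_t}$. Therefore
$$\sum_{s\in F,\,s<t}\mathbb E\,\Gamma_{st}^2\le\frac{q^2}{q^2-1}\;\mathbb E\sum_{s\in F,\,s<t}q^{-|S_s|}\,\mathbf 1[i_s\in S_s]. \tag{C2}$$

*Summing over runs.* Divide $\{1,\dots,t-1\}$ into maximal intervals $[a,b]$ on which $S_s$ has a constant value $S$. Runs with $S=\emptyset$ contribute nothing. In any other run, no gate of $[a+1,b]$ crosses $S$. A run with $|S|=k$ therefore contributes at most $q^{-k}(M_k+1)$ to the sum in (C2).

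In order of decreasing $s$, the sizes of the runs form an initial segment of a random walk on $\mathbb Z$. It steps up with probability $q/(q+1)$ and down otherwise. Such a walk visits any given level at most $(q+1)/(q-1)$ times in expectation. Hence (C2) is at most
$$\frac{q^2}{(q-1)^2}\sum_{k=1}^nq^{-k}(M_k+1)\le4\Lambda_q.$$
Summing over $t$ and adding the diagonal gives $\mathbb E\operatorname{tr}\Gamma^2\le m+8m\Lambda_q\le9m\Lambda_q$. ∎

**Corollary 1.** *Every architecture has a set $F$ with*
$$R_4(F)\ge\frac{\Phi}{84\log_2\Phi},\qquad R_2(F)\ge\frac{\sqrt\Phi}{180}.$$
*For each $q\in\{2,4\}$, a periodic architecture has a set $F$ with $R_q(F)\ge\min\{G,q^n\}/36$.*

*Proof.* The number $\Phi$ is a multiple of 16, and subsets of sparse sets are sparse. By Lemma 2 there is a sparse $F$ with $m=\Phi/16$, so $M_k\le\min\{4^k,m\}$. Splitting the sums at $k=\lfloor\log_4m\rfloor$ gives
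$$\Lambda_4\le\log_4m+\tfrac73\le\tfrac7{12}\log_2\Phi,\qquad\Lambda_2\le1+4\sqrt m\le5\sqrt m.$$

For a periodic architecture, take any $F$ of size $\min\{G,q^n\}$. Every nonempty proper set of qubits is crossed in each period. A block of width $k<n$ is therefore shorter than a period and contains each edge at most once. Thus $M_k\le\binom k2$ for $k<n$, and
$$\Lambda_q\le2+\sum_k2^{-k}\binom k2=4.\qquad∎$$

## Appendix D: Information bounds

Fix $F$ and one of the two settings, and write $R=R_q(F)$. For $0<\eta\le1$, choose $\delta\in(0,\pi/2]$ with $\sin\delta=\eta/\sqrt m$. Draw $\sigma\in\{\pm1\}^F$ uniformly and independently of $\theta$. Define $\theta'$ by
$$u_t'=e^{i\delta\sigma_tX_t}u_t\quad(t\in F),\qquad u'_t=u_t\quad(t\notin F).$$
The learner is run on $U_{\theta'}$, which has the same architecture. Put
$$y=\frac1{\sqrt m}\sum_{t\in F}\sigma_tT_t,\qquad\kappa=\cos^{m-1}\delta .$$

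### 1. Information supplied by experiments

**Lemma 4.** *Let $V$ be the learner's output and $\mathcal I=I(\sigma;V\mid\theta)$. With $N$ samples or copies, $\mathcal I\le2N\eta^2$. With $Q$ coherent queries,*
$$\mathcal I\le\min\{2Q^2\eta^2,\;Q\ln(2\cdot4^n+1)\}.$$

*Proof.* Fix $\theta$, and let $p_\sigma$ be the density of $V$ with respect to a common measure. Apply Fact 5 to $\sigma\mapsto\sqrt{p_\sigma(V)}$ and integrate over $V$. This gives
$$I(\sigma;V)\le\sum_{t\in F}\mathbb E\left[1-\int\sqrt{p_\sigma p_{\sigma^t}}\right]. \tag{D1}$$
The integral is at least the root fidelity of the learner's two final quantum states. The unitaries for $\sigma$ and $\sigma^t$ differ by multiplication by a conjugate of $e^{\pm2i\delta X_t}$.

On any common input, their outputs have overlap of modulus at least $\cos2\delta=1-2\eta^2/m$. The root fidelity of the learner's classical–quantum states is a sum over classical histories. Drawing a sample multiplies each term by such an overlap, and processing cannot decrease the sum. The final root fidelity is thus at least $1-2N\eta^2/m$. This also covers copies, which are samples with input $|0^n\rangle$.

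For coherent queries, purify the algorithm. The two oracles differ by $2\sin\delta$ in operator norm, so the final vectors differ by at most $2Q\sin\delta$. Their overlap is at least $1-2Q^2\eta^2/m$. Substituting these two estimates into (D1) proves the bounds involving $\eta$.

Finally, the purified output is a polynomial of degree at most $Q$ in the entries of $U_{\theta'}$ and their conjugates. It lies in a fixed space of dimension at most $(2\cdot4^n+1)^Q$, and Holevo's bound gives the last claim. ∎

### 2. Information needed for an estimate

**Lemma 5.** *Every random unit vector $v$ with $I(\sigma;v\mid\theta)\le\mathcal I$ satisfies*
$$\mathbb E\,|\langle v,y\rangle|^2\le8\sqrt{(\mathcal I+1)/R}.$$

*Proof.* Given $\theta$, the covariance operator of $y$ is $\rho=\frac1m\sum_t|T_t\rangle\langle T_t|$. Lemma 3 gives $\mathbb E\operatorname{tr}\rho^2\le1/R$. For $\lambda>0$, let $P$ project onto the eigenspaces of $\rho$ with eigenvalue at most $\lambda$. Then
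$$\mathbb E\|(1-P)y\|^2=\mathbb E\operatorname{tr}[(1-P)\rho]\le\frac1{\lambda R}.$$

For fixed $\theta$ and $v$, the variable $\xi=\langle v,Py\rangle$ is a complex Rademacher sum of variance at most $\lambda$. A real Rademacher sum $\zeta$ of variance $s^2>0$ satisfies
$$\mathbb E\,e^{\zeta^2/(4s^2)}=\mathbb E\,e^{g\zeta/(\sqrt2s)}\le\mathbb E\,e^{g^2/4}=\sqrt2,$$
where $g$ is an independent standard Gaussian. Applying this to the real and imaginary parts of $\xi$ and using convexity gives $\mathbb E_\sigma e^{|\xi|^2/(4\lambda)}\le\sqrt2$.

Now use the Donsker–Varadhan inequality $\mathbb E_\mu f\le D(\mu\|\mu_0)+\ln\mathbb E_{\mu_0}e^f$. Conditionally on $\theta$, take $\mu$ to be the joint law of $(\sigma,v)$ and $\mu_0$ the product of its marginals. Averaging over $\theta$ gives $\mathbb E|\xi|^2\le4\lambda(\mathcal I+1)$. Therefore
$$\mathbb E\,|\langle v,y\rangle|^2\le8\lambda(\mathcal I+1)+\frac2{\lambda R}.$$
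Optimizing $\lambda$ proves the lemma. ∎

**Proposition 1 (Small fidelity).** *Work in the unitary setting with $\eta=1$. Let $V$ be a unitary produced by any randomized procedure from $\theta'$, and let $\mathcal I=I(\sigma;V\mid\theta)$. Then $\theta'$ is Haar random and*
$$\mathbb E\,|\langle V,U_{\theta'}\rangle|^2\le22\sqrt{(\mathcal I+1)/R}.$$

*Proof.* By Haar invariance, $\theta'$ is Haar random for each value of $\sigma$. Hence $\sigma$ is independent of $(\theta',V)$.

Condition on $(\theta',V)$ and write $u_s=e^{-i\delta\sigma_sX_s}u_s'$ for $s\in F$. In $\sigma_tT_t$, each rotation with $s\ne t$ averages to $\cos\delta$. The factor $\sigma_tX_te^{-i\delta\sigma_tX_t}$ averages to $-i\sin\delta$. Thus
$$\mathbb E[y\mid\theta',V]=-i\kappa\,U_{\theta'},\qquad\kappa^2=(1-1/m)^{m-1}\ge1/e,$$
where $\kappa=1$ if $m=1$. Jensen's inequality and Lemma 5 give the claim, since $8e<22$. ∎

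**Proposition 2 (Small error).** *Learning the unitary for Haar-random gates requires $\Omega(R/\epsilon^2)$ samples or $\Omega(\sqrt R/\epsilon+R/n)$ coherent queries, where $R=R_4(F)$. Learning the state for all gates requires $\Omega(R/\epsilon^2)$ copies, where $R=R_2(F)$.*

*Proof.* Take $\eta=20\epsilon\le1/25$, so that $\kappa\ge0.99$. First suppose $R\ge2\cdot10^4$. The target unitary or state, viewed as a unit vector, is
$$\psi=\sum_{J\subseteq F}(\cos\delta)^{m-|J|}(i\sin\delta)^{|J|}\Big(\prod_{t\in J}\sigma_t\Big)T_J=(\cos\delta)^mT_\emptyset+i\kappa\eta\,y+r,$$
where $r$ collects the terms with $|J|\ge2$. Distinct products of signs are orthogonal, so
$$\mathbb E\|r\|^2=\Pr[\mathrm{Bin}(m,\eta^2/m)\ge2]\le\eta^4/2.$$
Thus $\|r\|\le\eta/10$ except with probability $50\eta^2\le0.08$. Also,
$$\mathbb E(\|y\|^2-1)^2=\frac2{m^2}\sum_{s\ne t}\mathbb E\,\Gamma_{st}^2\le\frac2R,$$
so $\|y\|^2\ge1/4$ except with probability $4/R$. With probability at least $1/2$, both events hold and the learner succeeds.

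Let $\Pi$ project orthogonally to $T_\emptyset$. Let $v$ be $\Pi V$ normalized, or a fixed unit vector if $\Pi V=0$. On the event just described, (A1) gives a phase $\omega$ with
$$\|\omega\Pi V-i\kappa\eta\,y\|\le2\epsilon+\eta/10=\eta/5.$$
So $y$ is within $1/4$ of the line spanned by $v$, and $|\langle v,y\rangle|^2\ge\frac14-\frac1{16}$. It follows that $\mathbb E|\langle v,y\rangle|^2\ge3/32$.

Since $v$ is a function of $(\theta,V)$, Lemma 5 gives $I(\sigma;V\mid\theta)+1\ge10^{-4}R$. Hence $I(\sigma;V\mid\theta)=\Omega(R)$, and Lemma 4 gives all three bounds.

If $R<2\cdot10^4$, replace $F$ by a single gate. Given $\theta$, the two possible targets are at distance $2\eta>4\epsilon$ even after optimizing the phase. A successful output therefore determines the sign. Fano's inequality gives $I(\sigma;V\mid\theta)=\Omega(1)=\Omega(R)$, and Lemma 4 applies again. ∎

## Appendix E: Proofs of the main theorems

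### 1. Proof of Theorem 1

Take an optimal fusion, which has $r\le\Phi$ parts. Cover each fused gate to operator-norm accuracy $\epsilon/(6r)$ using Fact 1. The products form a family of logarithmic size $O(\Phi\log(\Phi/\epsilon))$ that approximates every $U_\theta$ to within $\epsilon/6$.

One sample prepares the Choi state of $U_\theta$. The trace distance between Choi states is at least $d_{\rm avg}$ and at most the operator-norm distance. Fact 2, with accuracy $\epsilon/2$, proves the upper bound.

The lower bound follows from Proposition 2 and Corollary 1. The fidelity bound follows from Proposition 1, Corollary 1 and the estimate $\mathcal I\le2N$ of Lemma 4. ∎

### 2. Proof of Theorem 2

The map $\theta\mapsto U_\theta$ factors through the product of the unitary groups of an optimal fusion, which has dimension $\Phi$. Hence $\dim A\le\Phi$. Fact 3 gives a circuit of $O(\Phi)$ gates.

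For any $F$, Lemma 3 provides a $\theta$ with $\operatorname{tr}\Gamma^2\le m^2/R_4(F)$. The vectors $iT_t$ lie in the image of the differential at $\theta$. Therefore
$$\dim A\ge\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}\ge R_4(F).$$
Corollary 1 gives the stated bound. For a maximal sparse set, the same inequality gives $|F|=O(D\log D)$ with $D=\dim A$. So the fusion constructed in Appendix B has cost $O(D\log D)$.

For the last claim, let $g\le\Phi$. By Fact 1 and $n\le\Phi$, all circuits with at most $g$ gates have an operator-norm $(\sqrt\gamma/2)$-net $\mathcal V$ with $\ln|\mathcal V|=O_\gamma(g\log\Phi)$. Let $V$ be the element of $\mathcal V$ with the highest fidelity to $U_{\theta'}$. Then $I(\sigma;V\mid\theta)\le\ln|\mathcal V|$.

If some circuit with at most $g$ gates has fidelity at least $\gamma$, then $V$ has fidelity at least $\gamma/4$. By Proposition 1 and Markov's inequality, this has probability at most
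$$\frac{88}\gamma\sqrt{\frac{\ln|\mathcal V|+1}{R_4(F)}}.$$
Take $F$ from Corollary 1 and $g=\lfloor c_\gamma\Phi/\log^2\Phi\rfloor$. For small enough $c_\gamma>0$ and large $\Phi$, the probability is at most $\gamma$. ∎

### 3. Proof of Theorem 3

The lower bound follows from Proposition 2 and Corollary 1.

A single layer has $2G\le\Phi\le16G$. By [15, Theorem 1.1 and Proposition 2.4], a two-qubit gate can be learned to diamond distance $\alpha$, with failure probability $\beta$, from $O(\log(1/\beta)/\alpha)$ queries. Run this on all pairs simultaneously, with $\alpha=\epsilon/\sqrt G$ and $\beta=1/(3G)$. With probability at least $2/3$, every estimated gate has fidelity at least $1-\alpha^2$. Fidelities multiply, so the estimated layer has fidelity at least $1-\epsilon^2$. ∎

### 4. Proof of Theorem 4

For the upper bound, apply the net from Appendix E.1 to $|0^n\rangle$ and use Fact 2. The lower bound follows from Proposition 2 and Corollary 1.

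For the separation, take $n=2k$. Begin with one gate on each pair $\{j,k+j\}$, and continue with $4^k$ brickwork gates on the first $k$ qubits. Corollary 1 and Appendix E.2 show that the second stage has dimension $\Omega(4^k)$, so $\Phi=\Theta(4^k)$.

If the first layer prepares Bell pairs, the output is the Choi state of the second stage. Proposition 2 and Corollary 1 then give the worst-case bound $\Omega(4^k/\epsilon^2)$.

Now let the gates be Haar random. After the first layer the state is $\sum_z\sqrt{p(z)}\,|a_z\rangle|b_z\rangle$, with a product distribution $p$ and product bases. An unordered Schmidt probability of a Haar-random two-qubit state has density $3(2x-1)^2$ on $[0,1]$. Its mean entanglement entropy [16] is
$$\int_0^1-6x(2x-1)^2\log_2x\,dx=\frac1{3\ln2}<0.49\text{ bits}.$$

Under the joint law of the gates and $z\sim p$, the variable $-\log_2p(z)$ is a sum of $k$ independent, identically distributed terms with this mean. By the law of large numbers and Markov's inequality, with probability $1-o(1)$ over the gates, the set
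$$Z=\{z:p(z)\ge2^{-0.49k}\}$$
has mass $1-o(1)$. It has at most $2^{0.49k}$ elements.

The second stage acts only on the first $k$ qubits. The output is therefore $o(1)$-close to a unit vector in $\mathbb C^{2^k}\otimes\operatorname{span}\{b_z:z\in Z\}$. Cover the product basis, enumerate $Z$, and cover the unit sphere of this subspace. This gives an $(\epsilon/12)$-net of logarithmic size
$$O\!\left(k\log(k/\epsilon)+k2^{0.49k}+2^{1.49k}\log(1/\epsilon)\right).$$
For fixed $\epsilon$ this is $O(\Phi^{3/4})$, and Fact 2 completes the proof. ∎

### 5. Proof of Theorem 5

The sample lower bounds follow from Proposition 2 and the periodic case of Corollary 1. The upper bounds follow from Theorems 1 and 4, from $\Phi\le\min\{16G,4^n\}$, and from Fact 2 applied to a net of all pure states.

It remains to bound coherent queries to a one-dimensional brickwork circuit. By setting surplus gates to the identity, we may assume $n^2\le G\le4^n$. Let $\ell=\lceil\log_2G\rceil$ and let $C$ be a large constant. If $n\le2C\ell^3$, Proposition 2 already gives $Q=\Omega(G/\ell^3)$.

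Otherwise we embed a lookup table, using the cancellation trick for dirty qubits as in [17]. Let $w$ and $L$ be the largest powers of two not exceeding $n/(C\ell^3)$ and $G/n^2$, respectively. The table has $K=w^2L=\Omega(G/\ell^6)$ entries, arranged in binary $w\times w$ matrices $H_1,\dots,H_L$.

Use an address $x=(x_1,x_2,x_3)\in[w]\times[w]\times[L]$ on at most $\ell$ qubits, and two $w$-bit registers $b,c$ with arbitrary contents. Define three operations:

- $E_j$ flips $b_{x_2}$ if $x_3=j$.
- $W_j$ maps $c\mapsto c+H_jb$ over $\mathbb F_2$.
- $Z$ applies the phase $(-1)^{c_{x_1}}$.

Then $Y=\prod_j(W_jE_j)^2$ adds column $x_2$ of $H_{x_3}$ to $c$. Hence $(ZY)^2$ applies the phase $(-1)^{H_{x_3}(x_1,x_2)}$ and acts trivially on $b$ and $c$.

On a line, $W_j$ has depth $O(w)$: swap the registers through each other, apply the required CNOT when two bits meet, and swap back. The operations $E_j$ and $Z$ have depth $O(w\ell^3)$: move the address along the registers, and at each position use Fact 3 with swaps. The total depth is $O(Lw\ell^3)$, which is at most $\lfloor G/n\rfloor$ for large $C$. Each brickwork period can simulate one nearest-neighbour layer, so the architecture realizes every table.

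By Hoeffding's inequality, there are $e^{\Omega(K)}$ tables whose unitaries have pairwise overlaps of modulus at most $1/2$. A learner identifies a uniformly random one with probability at least $2/3$, so by Fano's inequality it acquires $\Omega(K)$ nats. Its purified output is a polynomial of degree at most $Q$ in the $K$ signs, so Holevo's bound limits this information to $Q\ln(K+1)$. Therefore $Q=\Omega(G/\ell^7)$. Theorem 1 gives the matching upper bound up to logarithmic factors. ∎
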